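# When Randomisation Cannot Help: Mixed and Approximate Equilibria of Shared Effort Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a shared effort game, players split their budgets among projects with linear values. Each project's value is divided equally among those who contribute at least a fraction $\theta$ of the largest contribution. Pure equilibria are often absent, and mixed ones have been claimed always to exist. We ask how much stability randomisation actually provides. For every $\theta\in(0,1]$ and every $n\ge2$, we give an open set of $n$-player games without even a coarse correlated equilibrium, refuting that claim. For $\theta\ge1/2$ and two players, one of whom can exclude the other from all the projects at once, we characterise the existence of mixed equilibria. Two-player games have $\varepsilon$-equilibria for every $\varepsilon>0$ whenever $\theta=1$ or the budget ratio lies outside the field $\mathbb Q(\theta)$. In contrast, for every $\theta$ sufficiently close to 1, including 1, some six-player game has no $\varepsilon$-equilibrium once $\varepsilon$ is small. Exact equilibria always exist if the budgets are private and drawn independently from atomless distributions on a compact positive interval.

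**Keywords:** shared effort games, contribution threshold, mixed equilibrium, approximate equilibrium, discontinuous games

## 1. Introduction

Researchers divide their time among papers, and firms divide their capital among joint ventures. Often a participant is rewarded only if her contribution is not too small compared with the others'. Polevoy, Trajanovski and de Weerdt [1] model this by *shared effort games with a threshold*. They characterise the two-player games with a pure Nash equilibrium (NE), and many games turn out to have none. The usual response is to allow randomisation, and Theorem 9 of [1] asserts that a mixed NE always exists. The following example suggests a difficulty.

**Example 1.** A junior scientist has 1 month and a senior scientist has 5 months to spend on two papers. The papers are worth 10 and 9 per month invested. Authorship requires half of the largest contribution, and authors share equally.

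The senior can keep the junior off the first paper, so the junior spends her month on the second. If the senior stays off the second paper, he earns 50. By spending $2+\eta$ months there, he excludes her and earns $57-\eta$. At $\eta=0$, however, she becomes an author and he earns only $43.5$. He thus has no best response.

One might expect mixing to smooth this out, but we show that it does not. This raises a question that the claimed theorem left no reason to ask: *which shared effort games can randomisation stabilise, exactly or approximately?*

**Our Contributions**

- **For any number of players,** no coarse correlated equilibrium, and hence no mixed NE, exists if $\theta>0$, one budget is large enough, and the project coefficients are close but not all equal (Theorem 1).
- **For two players,** one of whom can exclude the other everywhere at once, we characterise when a mixed NE exists, provided that $\theta\ge1/2$ or that only one project is not of maximum value (Theorem 2). For $\theta\ge1/2$, the answer depends only on $\theta$, the ratio of the two largest distinct coefficients, and the *number* of second-best projects.
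- **For two players,** arbitrarily accurate approximate equilibria exist if $\theta=1$ or the budget ratio is outside $\mathbb Q(\theta)$, whatever the projects are (Theorem 3).
- **For six or more players** and $\theta$ sufficiently close to 1, even approximate equilibria can fail to exist (Theorem 4).
- **For any number of players,** independent, private, atomless budgets restore exact equilibria (Theorem 5).

Section 2 gives the model. Sections 3 and 4 treat exact and approximate equilibria, and Section 5 treats private budgets. We review related work in Section 6 and conclude in Section 7. The two technical proofs are outlined in the text and given in full in Appendix A.

## 2. Model

We use the model of [1]. There are $n$ players with budgets $0<B_1\le\dots\le B_n$, and $m$ projects with coefficients $0<\alpha_1\le\dots\le\alpha_m$. The $k$ projects with coefficient $\alpha_m$ are *steep*, and $J$ denotes the set of the others. If $J\ne\emptyset$, the $r$ projects with coefficient $\alpha_{m-k}$ are *2-steep*.

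Player $i$ chooses an *allocation* $x^i\in\mathbb R^m_+$ with $\sum_jx^i_j\le B_i$. She is *all-in on $j$* if $x^i_j=B_i$. Given a threshold $\theta\in(0,1]$, she is a *winner* at $j$ if $x_j^i\ge\theta\max_lx^l_j$. The winners at $j$ divide its value $\alpha_j\sum_lx^l_j$ equally, and the utility $u_i$ is the sum of $i$'s shares.

Mixed strategies are Borel probability measures on allocations. A profile of independent mixed strategies is an *$\varepsilon$-NE* if no deviation gains more than $\varepsilon$, and a *mixed NE* if it is a $0$-NE. A game *has approximate equilibria* if it has an $\varepsilon$-NE for every $\varepsilon>0$. A *coarse correlated equilibrium* (CCE) is a distribution on profiles against which nobody gains by committing to a fixed allocation. Every mixed or correlated equilibrium is a CCE.

We repeatedly use three immediate facts.

- **(F1)** A player's share of a project is non-decreasing in her contribution to it.
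- **(F2)** $\sum_iu_i=\sum_j\alpha_j\sum_ix^i_j$, since every project has a winner.
- **(F3)** A winner at $j$ gets at least $\alpha_j(\theta M+L/n)$, where $M$ is the largest contribution there and $L$ is the total contribution of the non-winners.

## 3. Mixed Nash Equilibrium

We first show non-existence, and then locate its exact boundary for two players.

### 3.1. Non-Existence

**Theorem 1.** *Let $n\ge2$ and $\theta\in(0,1]$. If*
$$B_{n-1}<\frac{\theta B_n}{m}\qquad\text{and}\qquad 0<\sum_j(\alpha_m-\alpha_j)<\theta^2\alpha_1,$$
*then the game has no CCE.*

*Proof.* Let $c=B_{n-1}/\theta$. By contributing more than $c$, player $n$ becomes the only winner of a project, and $B_n>mc$.

Suppose a CCE exists. Let $X$ be player $n$'s allocation, $U$ the total expected utility of the others, and $W$ the expected value that their contributions create. By (F2), player $n$ gets at most
$$\alpha_mB_n-\sum_{j\in J}(\alpha_m-\alpha_j)\,\mathbb EX_j+W-U .$$
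She could instead put $c+\eta$ on each project of $J$ and split the rest equally among the steep projects. For small $\eta>0$ she would be the only winner everywhere, and would get $\alpha_mB_n-\sum_{J}(\alpha_m-\alpha_j)(c+\eta)+W$. Hence
$$U\le\sum_{j\in J}(\alpha_m-\alpha_j)\,\mathbb E(c-X_j).\tag{1}$$

Let $\pi=\max_{j\in J}\Pr(X_j\le c)$. If player $n-1$ goes all-in on a maximising $j$, she wins whenever $X_j\le c$, and then gets at least $\alpha_1\theta^2c$ by (F3). Thus
$$\alpha_1\theta^2c\,\pi\le U\le c\,\pi\sum_j(\alpha_m-\alpha_j),$$
which forces $\pi=0$. The right-hand side of (1) is then negative, a contradiction. ∎

Example 1 satisfies the hypotheses. With the same budget condition and *equal* coefficients, a pure NE exists [1, Theorem 4]. Every sufficiently small perturbation that makes the coefficients unequal therefore destroys all equilibria.

**Remark 1.** Theorem 1 contradicts [1, Theorem 9]. That proof verifies the weak lower semi-continuity required by Dasgupta and Maskin [2] along directions that increase every contribution. Such directions are infeasible for a player who has spent her budget. In Example 1, against the senior's allocation $(3,2)$, the junior earns $13.5$ from $(0,1)$ and nothing from any other allocation.

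### 3.2. Two Players

Write $y$ for player 1's allocation and $x$ for player 2's. Then $u_1(x,y)=\sum_j\alpha_jw(x_j,y_j)$, where
$$w(s,t)=\frac{s+t}{2}\,\big(\mathbf 1[t\ge\theta s]+\mathbf 1[\theta t>s]\big).$$
Let
$$K(x,y)=u_1(x,y)+\alpha_mB_2-\alpha\cdot x$$
be player 1's utility plus the value that player 2 wastes. Although the players create value together, the game is strategically zero-sum in the sense of Moulin and Vial [3].

**Lemma 1.** *The $\varepsilon$-NE of a two-player game are those of the zero-sum game in which player 1 maximises $K$ and player 2 minimises it. The marginals of any CCE form a mixed NE.*

*Proof.* The difference $u_1-K$ depends only on $x$. By (F2), $u_2+K=\alpha_mB_2+\alpha\cdot y$ depends only on $y$. This gives the first claim.

By (F2), the total utility under a CCE equals that under the product of its marginals. Each player's CCE utility is at least her best-response value against the other's marginal, which is at least her utility under the product. Since the totals agree, all these inequalities are tight. ∎

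**Theorem 2.** *Consider two players with $B_1<\theta B_2/m$ and $J\neq\emptyset$, and let $\gamma=\alpha_{m-k}/\alpha_m$.*

1. *If $\theta\ge1/2$, a mixed NE exists if and only if $\gamma\le\dfrac r{r+\theta}$.*
2. *If $|J|=1$, then for every $\theta\in(0,1]$ a mixed NE exists if and only if $\gamma\le\max\Big\{\dfrac1{1+\theta},\dfrac{2(1-\theta)}{2-\theta}\Big\}$. In that case a pure NE exists too.*

*The same conditions characterise the existence of a CCE.*

*Proof.* Lemma 1 handles the CCE. Rescale so that $B_1=\alpha_m=1$, and put
$$c=1/\theta,\qquad \rho_j=(1-\alpha_j)/\alpha_j,\qquad \lambda=\begin{cases}1&\theta\ge1/2,\\ 1/(2(1-\theta))&\theta<1/2.\end{cases}$$
The value $w(s,1)$ equals $1+s$ for $s<\theta$, equals $(1+s)/2$ for $\theta\le s\le c$, and equals $0$ for $s>c$. Therefore
$$w(s,1)\ge\lambda(1-\theta s)\qquad\text{for all }s\ge0.\tag{2}$$
For $\theta\ge1/2$, equality holds only if $s=0$ or $s=\theta=1/2$. The condition in part 2 is equivalent to $\rho_j\ge\theta\lambda$, where $J=\{j\}$.

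*Necessity.* Consider a mixed NE with random allocations $X$ and $Y$. Let $U=\mathbb Eu_1$, $p_j=\mathbb EY_j$ and $\xi_j=\mathbb EX_j$.

Almost surely, $X_j\le c$ for all $j\in J$. Indeed, otherwise player 2 can lower each offending contribution to $c+\eta$, keep her other contributions in $J$, and split the rest equally among the steep projects. For small $\eta$, this does not increase $u_1$ and strictly reduces her waste. Consequently $U>0$, since player 1 can go all-in on a project of $J$.

Player 2 can also put either $0$ or $c+\eta$ on each $j\in J$, while excluding player 1 from all the steep projects. As $\eta\downarrow0$, these two options add $\alpha_jp_j$ and $\alpha_j\rho_jc$ to $\mathbb EK$, respectively. With $\bar p_j=\min\{p_j,\rho_jc\}$, we obtain
$$U+\sum_J\alpha_j\rho_j\xi_j\le\mathbb EK\le\sum_J\alpha_j\bar p_j.$$
Using $\rho_j\ge\theta\bar p_j$, then (2), and then player 1's all-in deviations,
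$$U\le\sum_J\alpha_j(\bar p_j-\rho_j\xi_j)\le\sum_J\bar p_j\alpha_j(1-\theta\xi_j)\le\frac1\lambda\sum_J\bar p_j\alpha_j\,\mathbb Ew(X_j,1)\le\frac U\lambda\sum_J\bar p_j.\tag{3}$$
Thus $\sum_J\bar p_j\ge\lambda$. If $J=\{j\}$, this gives $\rho_j\ge\theta\lambda$, as required.

Now let $\theta\ge1/2$. Since $\lambda=1$ and $\sum_jp_j\le1$, we get $\sum_Jp_j=1$ and $p_j=\bar p_j$ on $J$, and all of (3) is tight. For $j\in J$, tightness has two consequences:

- If $p_j=0$, then $\xi_j=0$.
- If $p_j>0$, then $X_j\in\{0,1/2\}$ almost surely, and $U=\alpha_j(1-\theta\xi_j)\le\alpha_j$.

Suppose $p_l>0$ for a project $l\in J$ that is not 2-steep. Since $w(0,\frac12)=w(\frac12,\frac12)=\frac12$, splitting equally between $l$ and a 2-steep project gives player 1 the utility $(\alpha_l+\gamma)/2>\alpha_l\ge U$. This is impossible, so she uses only the 2-steep projects. Hence $1=\sum_J\bar p_j\le rc(1-\gamma)/\gamma$, which is $\gamma\le r/(r+\theta)$.

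*Sufficiency in part 1.* Let player 1 go all-in on a uniformly random 2-steep project, and let player 2 split her budget equally among the steep ones. Player 1 cannot win a steep project, so she is best responding, and $\mathbb EK=\gamma$. By (2), every $x$ yields
$$\mathbb EK\ge\sum_{j\text{ 2-steep}}\Big(\frac\gamma r(1-\theta x_j)+(1-\gamma)x_j\Big)\ge\gamma,$$
because $\gamma\theta/r\le1-\gamma$.

*Sufficiency in part 2.* Let player 1 go all-in on the project $j\in J$. Then $K\ge f(x_j)$, where $f(s)=\gamma w(s,1)+(1-\gamma)s$. For $x_j\le c$, equality holds when player 2 splits the rest equally among the steep projects.

The function $f$ increases on each of $[0,\theta)$, $[\theta,c]$ and $(c,\infty)$, and its infimum on the last interval is $(1-\gamma)c$. The condition $\rho_j\ge\theta\lambda$ says precisely that $\min\{f(0),f(\theta)\}\le(1-\gamma)c$. So player 2 has a best response with $x_j\in\{0,\theta\}$ that excludes player 1 from every steep project. By (F1), player 1 is best responding too. ∎

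For these budgets and $1/2\le\theta<1$, a pure NE requires $\gamma\le1/(1+\theta)$ [1, Theorem 3]. Mixing thus helps exactly when $1/(1+\theta)<\gamma\le r/(r+\theta)$. It lets the weaker player hide among equally good projects, so that excluding her is not worth its cost. With a single 2-steep project, it never helps.

## 4. Approximate Equilibrium

In Example 1, a small $\eta$ gives an $\eta$-NE. We now ask whether tolerating small gains always suffices.

### 4.1. Two Players

**Theorem 3.** *A two-player game with $\theta\in(0,1]$ has approximate equilibria if $\theta=1$ or $B_1/B_2\notin\mathbb Q(\theta)$.*

In particular, for each threshold, all but countably many budget ratios guarantee approximate equilibria for every set of projects.

By Lemma 1, it suffices to show that $K$ has a value. The obstacle is an allocation that meets several thresholds exactly while exhausting the budget. If the ratio is outside $\mathbb Q(\theta)$, some $\mathbb Q(\theta)$-linear map vanishes at $B_2$ and equals 1 at $B_1$. Shifting player 2's contributions slightly along this map keeps them feasible, but makes every such allocation unaffordable for player 1. For $\theta=1$, a symmetric random perturbation suffices. The proof is in Appendix A.1.

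### 4.2. More Players

Let $\Gamma(\beta,\theta)$ be the game with four projects and six players given by
$$\alpha=(1,1,1,5/2),\qquad B_1=\dots=B_4=1,\qquad B_5=\frac1\theta+\beta,\qquad B_6=\frac{B_5}\theta+\theta\beta .$$
For $\theta=1$, the budgets are simply $1,1,1,1,1+\beta,1+2\beta$.

**Theorem 4.** *There is $\beta_0>0$ such that $\Gamma(\beta,\theta)$ has no $\beta^4$-NE whenever $0<\beta<\beta_0$ and $1-\beta^2\le\theta\le1$. Consequently, for every $\theta$ sufficiently close to 1 and every $n\ge6$, some $n$-player game with four projects has no approximate equilibria.*

The idea is easiest to see for $\theta=1$. In an approximate equilibrium, everyone is nearly all-in on a random project. On projects 1–3, player 5 must spend *strictly* more than 1 to beat the small players, and player 6 must spend *strictly* more than $1+\beta$ to beat player 5. Each is left with strictly less than $\beta$, and both want to invest this remainder in the steep project, where the larger remainder takes both. They are therefore competing to name the larger number below $\beta$, and no distribution does that approximately optimally. Appendix A.2 shows that every approximate equilibrium leads to this competition.

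## 5. Private Budgets

Our counterexamples rely on knowing an opponent's budget exactly. Arbitrarily little uncertainty of the following kind removes them.

**Theorem 5.** *Let the budgets be drawn independently from atomless distributions $F_i$ on an interval $[b_0,b_1]\subset(0,\infty)$, and let each player observe only her own. For all $n$, $\alpha$ and $\theta\in(0,1]$, a mixed Bayesian Nash equilibrium exists.*

*Proof.* Following [4], a strategy of $i$ is a distribution of (budget, feasible allocation) pairs whose first marginal is $F_i$. These strategies form a convex, weakly compact set. Expected utilities are bounded and affine in each strategy, and their sum is continuous by (F2).

By Reny's theorem [5, Corollary 3.3], such a game has an equilibrium if it is *payoff secure*. This means that for every profile $\mu$, player $i$ and $\varepsilon>0$, some strategy gives $i$ at least $u_i(\mu)-\varepsilon$ against all strategies in a neighbourhood of $\mu_{-i}$.

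Let $V(b)$ be $i$'s best-response value against $\mu_{-i}$ with budget $b$. Since $V$ is monotone and $F_i$ is atomless, some $\delta\in(0,b_0/2)$ satisfies
$$\int V(b-2\delta)\,dF_i(b)\ge u_i(\mu)-\varepsilon/3.$$
Partition $[b_0,b_1]$ into finitely many intervals of length at most $\delta$. On the interval with left end $e$, take an $\varepsilon/3$-best response for the budget $e-\delta$, and add $\delta/m$ to each of its coordinates. Call the resulting strategy $\nu$.

Let $u_i^-\le u_i$ count only the projects where $x^i_j>\theta\max_{l\ne i}x^l_j$. This condition is open and the number of winners is upper semi-continuous, so $u_i^-$ is lower semi-continuous. By (F1) and the added $\delta/m$, we have $u_i^-(\nu,\mu_{-i})\ge u_i(\mu)-2\varepsilon/3$. Lower semi-continuity gives the required neighbourhood. ∎

## 6. Related Work

**Sharing Effort.** Bachrach, Syrgkanis and Vojnović [6] bound the efficiency of equilibria when effort is shared without a threshold. The thresholded model, its pure equilibria and their efficiency are due to Polevoy, Trajanovski and de Weerdt [1], whose work is the closest to ours. We correct only their existence claim for mixed, correlated and coarse correlated equilibria. We know of no earlier non-existence result for randomised play in this model.

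**Background: Discontinuous Games.** Dasgupta and Maskin [2] and Reny [5] give sufficient conditions for existence. Simon and Zame [7] obtain existence by letting the equilibrium choose how ties are broken, whereas the rule here is fixed. Sion and Wolfe [8] give the classical zero-sum game without a value, which can be read as a Blotto game with a head start. Theorem 4 exhibits a related failure with an anonymous sharing rule, common linear values and no head starts. Theorem 5 is an application of Reny's method; see Olszewski and Siegel [9] for other Bayesian games with ties.

**Blotto Games.** Kaźmierowski [10] reduces Blotto games with costs to zero-sum games by the transformation that underlies Lemma 1. Bichler and Ghosh [11] observe that the standard existence theorems can be inapplicable to the continuous two-player Blotto game, and they prove its minimax equality by perturbing allocations. Our case $\theta=1$ of Theorem 3 adapts that idea. They also use the observation that exceeding finitely many thresholds is affordable exactly when their sum is below the budget. For $\theta<1$, a tie at the threshold is resolved fully in favour of the smaller contributor, so averaging over perturbations does not reproduce it. We use instead a linear map over a subfield of $\mathbb R$, a device familiar from proofs of Dehn's theorem on tiling rectangles by squares.

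## 7. Conclusions and Future Work

A positive threshold can rule out equilibrium even when the players randomise or correlate their actions. Against a sufficiently rich opponent and for $\theta\ge1/2$, mixing helps only by letting the weaker player hide among second-best projects. Approximate equilibria exist in almost all two-player games, but can fail with six players. Independent private uncertainty about budgets restores exact existence.

Several cases remain open. Theorem 2 does not cover closer budgets, or $\theta<1/2$ with several non-steep projects. For $\theta<1$, we do not know whether Theorem 3 extends to ratios in $\mathbb Q(\theta)$. We also do not know whether approximate equilibria can fail with three to five players, for small thresholds, or on an open set of budgets.

## Appendix A. Omitted Proofs

### A.1. Proof of Theorem 3

We use Fan's minimax theorem [12] in the following form. If $P$ is compact and convex, $Q$ is convex, and $f$ is affine in each argument and lower semi-continuous on $P$, then $\min_P\sup_Qf=\sup_Q\min_Pf$. By Lemma 1, it suffices to find a number that both players can guarantee in $K$ up to an arbitrarily small error.

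**The case $B_1/B_2\notin\mathbb Q(\theta)$.** Obtain $K^-\le K$ by replacing $\mathbf 1[t\ge\theta s]$ with $\mathbf 1[t>\theta s]$ in $w$. This function is lower semi-continuous. By Fan's theorem, there is a number $v$ with two properties:

- Player 1 can guarantee $v-\varepsilon$ in $K^-$, and hence in $K$, for every $\varepsilon>0$.
- Player 2 has a strategy $\sigma$ with $K^-(\sigma,y)\le v$ for all $y$.

The function $K^-(\sigma,\cdot)$ depends on $\sigma$ linearly through the means $\mathbb EX_j$ and the functions $\Pr(X_j<s)$ and $\mathbb E[X_j;X_j<s]$. Empirical samples approximate these uniformly, by the Glivenko–Cantelli theorem and integration by parts. We may thus assume that $\sigma$ has finite support, at the cost of replacing $v$ by $v+\varepsilon$.

Let $T$ consist of $0$ and all the numbers $\theta x_j$ and $x_j/\theta$, for $x$ in the support. On the $\mathbb Q(\theta)$-span of $T\cup\{B_1,B_2\}$, choose a $\mathbb Q(\theta)$-linear real function $\varphi$ with $\varphi(B_1)=1$ and $\varphi(B_2)=0$. Write $t^\delta=t+\delta\varphi(t)$, and apply this to allocations coordinatewise. Since only finitely many numbers are involved, the following hold for all small $\delta>0$.

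- Each $x^\delta$ is feasible. Zero coordinates stay zero, a total of $B_2$ is preserved, and strict inequalities persist.
- If $t_1,\dots,t_m\in T$ and $\sum_jt_j\ge B_1$, then $\sum_jt_j^\delta>B_1$.

Choose $\Delta>0$ such that every sum of $m$ elements of $T$ that is below $B_1$ is at most $B_1-\Delta$.

Given an allocation $y$ of player 1, let $t_j=\max\{t\in T:t^\delta\le y_j\}$. Then $\sum_jt_j^\delta\le B_1$, so $\sum_jt_j\le B_1-\Delta$. Define
$$y'_j=(1-\sqrt\delta)\max\{y_j,t_j\}+\sqrt\delta\,\Big(t_j+\frac\Delta{2m}\Big).$$
Uniformly in $y$, we have $y'_j>t_j$, $y'=y+O(\sqrt\delta)$, and
$$\sum_jy'_j\le B_1+O(\delta)-\sqrt\delta\,\Delta/2\le B_1.$$
If $y_j\ge\theta x_j^\delta=(\theta x_j)^\delta$, then $\theta x_j\le t_j<y'_j$. Likewise, $y_j>x_j^\delta/\theta$ implies $y_j'>x_j/\theta$. Hence $K(x^\delta,y)\le K^-(x,y')+O(\sqrt\delta)$. The shifted strategy therefore holds player 1 to $v+\varepsilon+O(\sqrt\delta)$.

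**The case $\theta=1$.** If $B_1=B_2$, both players going all-in on the same steep project is an NE. Assume $B_1<B_2$. By (F1), we need only consider allocations $x$ that exhaust $B_2$.

We *smooth* such an $x$ as follows. If it is all-in, leave it unchanged. Otherwise replace it by $x+\xi d$, where $d$ has the same support as $x$, $\sum_jd_j=0$, and $\xi$ is uniform on a small interval $[-\delta,\delta]$. Each coordinate of the result is zero, atomless, or larger than $B_1$, so its expected payoff $K$ is continuous in $y$. As $\delta\to0$, this payoff tends to $K(x,y)$, because $w(t,t)$ is the average of its two one-sided limits.

Apply Fan's theorem to $-K$, with $P$ the mixed strategies of player 1 and $Q$ the finite mixtures of smoothed allocations. Player 2 can approximately guarantee the resulting value. By bounded convergence, player 1's optimal strategy guarantees it against every $x$. ∎

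### A.2. Proof of Theorem 4

Suppose the first statement fails. Then there is a sequence of games with $\beta\to0$ and $1-\beta^2\le\theta\le1$, each with a $\beta^4$-NE. All asymptotic notation refers to this sequence and is uniform over allocations.

Put $c=1/\theta$ and $a=5/2$. For small $\beta$, we have $c=1+O(\beta^2)$, $c<\theta B_5$ and $B_6\le1+3\beta$. Call projects 1–3 *flat* and players 1–4 *small*. Let $X$, $Y$ and $Z^i$ be the allocations of player 6, player 5 and small player $i$.

**Step 1: the limit is an equilibrium of a finite game.** Pass to a subsequence along which the utilities converge to limits $U_i$ and
$$\mathbb EX_j\to p_j,\qquad\mathbb EY_j\to q_j,\qquad\mathbb EZ^i_j\to z^i_j,\qquad\mathbb E[Z^i_j;Z^i_j<\theta]\to s^i_j,$$
$$\Pr(X_j>c)\to p'_j,\qquad\Pr(X_j>cB_5)\to p''_j,\qquad\Pr(Y_j>c)\to q'_j.$$
Write $z_j=\sum_iz^i_j$. By Markov's inequality, $p''_j\le p'_j\le p_j$ and $q'_j\le q_j$.

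Consider going all-in on $j$. Player 6 is then the only winner. Player 5 is the only winner if $X_j\le c$, and is a winner if $X_j\le cB_5$. A small player is a winner if $X_j,Y_j\le c$, and contributions below $\theta$ then lose. By (F3),
$$\begin{aligned}
U_6&\ge\alpha_j(1+q_j+z_j),\\
U_5&\ge\alpha_j\big[(1-p_j')(1+z_j)+p'_j-p''_j\big],\\
U_i&\ge\alpha_j(1-p'_j)(1-q'_j)\Big(1+\tfrac16\textstyle\sum_{l\ne i}s^l_j\Big)\qquad(i\le4).
\end{aligned}$$
Multiply these by $p_j$, $q_j$ and $z^i_j$, respectively, and sum over projects and players. Each player's weights total at most 1, and $\sum_iU_i=\sum_j\alpha_j(p_j+q_j+z_j)$ by (F2). Subtracting this sum gives
$$\begin{aligned}
0\ge\sum_j\alpha_j\Big[&q_j(p_j-p_j'')+z_j(p_j-p'_j)+z_j(1-p'_j)(q_j-q'_j)\\
&+\tfrac16(1-p'_j)(1-q'_j)\textstyle\sum_ls^l_j(z_j-z^l_j)\Big].
\end{aligned}\tag{4}$$
Every term is non-negative. So every term vanishes, and each $U_i$ equals the weighted sum of its lower bounds.

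The three lower bounds are at least
$$\alpha_j(1+q_j+z_j),\qquad\alpha_j(1-p_j)(1+z_j),\qquad\alpha_j(1-p_j)(1-q_j),\tag{5}$$
respectively, and by (4) they equal these wherever the player's weight is positive. Each expression in (5) is positive for some $j$. It follows that $p$, $q$ and each $z^i$ are probability vectors, supported on the maximisers of the respective expressions. The maxima are $U_6$, $U_5$ and a common value $u>0$ for the small players.

**Step 2: the structure of the limit.** Let $h=1-p_4$. We prove that
$$q_4=0,\qquad z_4<\tfrac15,\qquad0<h\le\tfrac4{15},\qquad ah=u\le\tfrac23,\tag{6}$$
and that every flat $l$ satisfies
$$q_l>0,\qquad z_l>1,\qquad(1-p_l)(1-q_l)=u.\tag{7}$$

Write $\ell_j=q_j+z_j$, so $\sum_j\ell_j=5$. If $\ell_4=0$, then some flat project gives player 6 at least $8/3>a$. Hence $p_4>0$ implies $\ell_4>0$. As $p_4=1$ would force $\ell_4=0$, we have $h>0$.

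Let $j$ be a flat project with the smallest positive $p_j$. Player 6's optimality gives $\ell_j\ge(3+5\ell_4)/2$. Thus $z_j>0$ and $u=(1-p_j)(1-q_j)$. Consider another flat $l$.

- If $p_l>0$, then $\ell_l=\ell_j$.
- If $p_l=0$, then $1-q_l\le(1-p_j)(1-q_j)$, so $q_l\ge p_j>0$. Therefore $1+z_l=U_5\ge(1-p_j)(1+z_j)$. Subtracting the first inequality from this one gives $\ell_l\ge(1-p_j)\ell_j$.

Summing over the flat projects,
$$5-\ell_4\ge(3-2p_j)(3+5\ell_4)/2.\tag{8}$$
Either another flat project has $p_l\ge p_j$, or both others have $q_l\ge p_j$. So $p_j\le1/2$, and (8) gives $\ell_4\le1/3$.

If $q_4>0$, then
$$U_5=ah(1+z_4)\le u\,\frac{1+z_4}{1-q_4}\le2u,\qquad\text{whereas}\qquad U_5\ge u\,\frac{1+z_j}{1-q_j}\ge u(1+\ell_j)\ge\frac52u.$$
Hence $q_4=0$. Now $ap_j\le ah\le u\le1-p_j$, so $p_j\le2/7$, and (8) gives $z_4\le19/99<1/5$.

Every flat $l$ has $\ell_l\ge\frac57\cdot\frac32>1$. So $z_l>0$ and $(1-p_l)(1-q_l)=u$. Some flat $l$ has $q_l\ge1/3$, whence $u\le2/3$ and $h\le4/15$. Thus $p_4>0$, so $z_4=\ell_4>0$ and $ah=u$.

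Since $1-p_l\ge11/15>u$, every flat $l$ has $q_l>0$, and so $1+z_l=U_5/(1-p_l)$. Summing,
$$\frac{34}5<7-z_4\le U_5\Big(3+\frac h{1-h}\Big)\le\frac{37}{11}\,U_5.$$
Hence $U_5>2$ and $z_l>1$. This proves (6) and (7).

Returning to (4), we obtain $p'_4=p_4$, and $p''_l=p_l$, $q'_l=q_l$, $s^i_l=0$ for all flat $l$. These identities have the following meaning.

- With probability $1-o(1)$, $X$ either *guards*, meaning $X_4>c$, or *hunts*, meaning $X_l>cB_5$ for some flat $l$. The probability of hunting tends to $h$.
- With probability $1-o(1)$, $Y$ is *regular*, meaning $Y_l>c$ for some flat $l$.
- Call a small player *settled* if she puts at least $\theta$ on some flat project, and hence at most $\beta^2$ elsewhere. The number $N$ of unsettled players has $\mathbb EN\to z_4<1/5$. In particular, $\liminf\Pr(N=0)>4/5$.
- For flat $l$, the probability that no small player puts at least $\theta$ on $l$ tends to $\prod_i(1-z^i_l)\le(3/4)^4<1/3$.

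**Step 3: player 6's remainder.** Call an allocation *good* if its expected utility is within $\beta^2$ of the player's best-response value. By Markov's inequality, each player's allocation is good with probability at least $1-\beta^2$.

Suppose player 5 or 6 puts $d\le3\beta$ on a flat project. She wins it only if all contributions there are at most $cd$. Let $e$ be the contribution there of the other of these two players if it is at most $cd$, and $0$ otherwise. By independence, her expected share is at most
$$\tfrac13(d+\mathbb Ee+4\beta^2)+cd\,\mathbb EN\le\tfrac8{15}d+\tfrac13\mathbb Ee+o(\beta)\le d+o(\beta).\tag{9}$$

**Claim.** *A good guarding $x$ puts $o(\beta)$ on the flat projects. A good hunting $x$ satisfies $\beta-o(\beta)\le x_4<\theta\beta$, puts $o(\beta)$ on the two flat projects where it does not hunt, and has $\Pr(\theta Y_4>x_4)=o(1)$.*

Let $x$ guard and put $D$ on the flat projects. Moving $D$ to project 4 gains $aD$ there whenever $Y$ is regular. By (9), it loses at most $D+o(\beta)$ elsewhere. So $D=o(\beta)$.

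Let $x$ hunt on $l$, so that $x_4<\theta\beta$. Consider putting $cB_5+\eta$ on $l$ and $\theta\beta-\eta$ on project 4, with $\eta\downarrow0$. Player 6 remains the only winner at $l$, so by (9) she loses at most $\beta-x_4+o(\beta)$ on the flat projects. By (F1), she loses nothing on project 4.

Let $G$ be the event that $N=0$ and $Y$ is regular. On $G$ we have $Y_4<\beta$, and the small players put at most $4\beta^2$ on project 4 in total. In units of $a$, her shares there compare as follows.

- If $Y_4<\theta^2\beta$, she becomes the only winner, and gains at least $\theta\beta-x_4$.
- If $Y_4\ge\theta^2\beta$, her new share is at least $(\theta\beta+Y_4)/2=\beta-O(\beta^2)$. Player 5 was a winner against $x$, and player 6 won only if $Y_4\le cx_4$. Her old share was thus at most $x_4+O(\beta^2)$.
- In either case, if $\theta Y_4>x_4$, her old share was zero.

On $G$, the gain is therefore at least $a\big(\beta-x_4+x_4\mathbf 1[\theta Y_4>x_4]\big)-O(\beta^2)$. Since $a\Pr(G)>2$ for small $\beta$ and $x$ is good,
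$$(\beta-x_4)+ax_4\Pr(G,\ \theta Y_4>x_4)=o(\beta).$$
The claim follows from the budget constraint and the independence of $N$ and $Y$.

**Step 4: player 5 has a profitable deviation.** Fix a flat $j$ with $q_j\le1/3$. By (7), $q_j>0$. Let $y^*$ be player 5's all-in allocation on $j$. We first show that $y^*$ is within $o(\beta)$ of a best response, and then improve on it by an amount of order $\beta$.

Let $\pi(y)=\Pr(X\text{ hunts and }X_4<\theta y_4)$. The claim gives $\mathbb E\pi(Y)=o(1)$. Hence, with probability $q_j-o(1)$, $Y$ is good, has $Y_j>c$, and has $\pi(Y)\le\delta$, for a suitable $\delta=o(1)$. Among such allocations, choose $y$ with $y_j$ low enough that $\Pr(Y_j\ge y_j)\ge q_j/2$.

We bound what $y$ earns outside $j$. On another flat project $l$, the claim gives $\mathbb Ee=o(\beta)$ in (9), so $y$ earns at most $\frac8{15}y_l+o(\beta)$.

On project 4, it always earns $O(\beta)$, and it earns nothing if $X$ guards. Apart from an event of probability $o(1)$, the remaining case is that $X$ hunts and $X_4\ge\theta y_4$. Player 5 is then never the only winner, so she earns at most $\frac a2\big(y_4+cy_4+4\beta^2+cy_4N\big)$. By (6), her expected share of project 4 is at most
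$$\tfrac{11}{10}ah\,y_4+o(\beta)\le\tfrac{11}{15}y_4+o(\beta).$$
As $1-p_j\ge11/15$, the total that $y$ earns outside $j$ is at most $(1-p_j)(B_5-y_j)+o(\beta)$.

Switching to $y^*$ gains $B_5-y_j$ at $j$ whenever $X_j<1$, an event whose probability tends to $1-p_j$. It gains at least $\theta B_5\ge1$ whenever $cy_j<X_j\le cB_5$, and it never loses at $j$. Since $y$ is good, $y^*$ is within $o(\beta)$ of a best response, and
$$\Pr(cy_j<X_j\le cB_5)=o(\beta).$$

Moreover, no good $x$ has $1\le x_j\le cy_j$. Such an $x$ earns $O(\beta)$ outside $j$. Whenever $Y_j\ge y_j$, player 5 is a winner at $j$, so $x$ gets at most half of a value of at least 2. Going all-in on $j$ would thus gain at least $q_j/2-O(\beta)$. We conclude that
$$\Pr(1\le X_j\le cB_5)=o(\beta).\tag{10}$$

Finally, let player 5 put $c+\eta$ on $j$ and $\beta-\eta$ on project 4, with $\eta\downarrow0$. By (10), she loses at most $(1-p_j)\beta+o(\beta)$ at $j$ compared with $y^*$.

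With probability at least $4h/5$ for small $\beta$, the allocation $X$ is good and hunts, and $N=0$. On this event $X_4<\theta\beta$, so for small $\eta$ player 5 is the only winner of project 4. By the claim, she earns $a(2\beta-o(\beta))$ there. Since $ah=(1-p_j)(1-q_j)\ge\frac23(1-p_j)$, her gain over $y^*$ is at least
$$\Big(\tfrac85ah-(1-p_j)\Big)\beta-o(\beta)\ge\frac{1-p_j}{15}\,\beta-o(\beta)\ge\frac{11}{225}\,\beta-o(\beta).$$
This contradicts $y^*$ being within $o(\beta)$ of a best response, and proves the first statement.

**More than six players.** Fix $\beta<\beta_0$ and $\theta\in[1-\beta^2,1]$, and add $n-6$ players with budget $\delta$. At a project where an original player contributes more than $c\delta$, the winners are unchanged and the value changes by $O(\delta)$. Every other project has value $O(\delta)$. The original players' utilities therefore change uniformly by $O(\delta)$. For small $\delta$, a $(\beta^4/2)$-NE of the enlarged game would restrict to a $\beta^4$-NE of $\Gamma(\beta,\theta)$, which does not exist. ∎
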